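# From average-case denoising to worst-case out-of-distribution guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Meinke & Hein (2020) obtained provably low confidence on balls around out-distribution points by calibrating a classifier with two Gaussian mixtures. They asked whether more powerful generative models can be given guarantees. We show that the in-distribution model can be an **arbitrary** bounded diffusion denoiser, whose weights are never inspected. The out-distribution can be any compactly supported distribution on $\mathbb R^d$. It enters the classifier through a convex function, and we assume a denoiser for it with small mean-square excess risk.

Our main theorem holds around all but a fraction $\delta$ of the out-distribution. There, the diffusion loss of any given network lies above an explicit affine function on a whole ball of radius $R$, up to $O(R^2\log d)$ and a term accounting for $\delta$ and the excess risk. Suppose the noise-averaged log-likelihood ratio is at least $K$ on most of the in-distribution, and that the model errors and $\log(e/\delta)$ are small relative to $K$. Then low confidence is guaranteed at radius $\sigma\sqrt{K/(\log d+4)}$, where $\sigma$ is the smallest noise level. As a function of $\sigma$ and $K$, this is optimal up to a factor $O(\sqrt{\log d})$.

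## 1 Introduction

A classifier that is trusted with important decisions should not be confident on inputs unrelated to its task. ReLU networks violate this requirement far from the data (Hein et al., 2019). Methods for out-of-distribution (OOD) detection repair it on average, but a small perturbation of an OOD input often restores high confidence. The CCU model of Meinke & Hein (2020) excludes this on entire balls. It damps the confidence by a likelihood ratio of two Gaussian mixtures, which can be bounded in closed form. Such mixtures are too weak to give guarantees near natural images (Meinke et al., 2022), and the CCU paper closes with the problem of replacing them.

Later guarantees follow two routes. The first restricts the network so that it can be verified. It uses interval bounds (Bitterwolf et al., 2020; Condessa & Kolter, 2020; Meinke et al., 2022), Lipschitz layers (Béthune et al., 2023) or convexity (Pfrommer et al., 2023). The second is randomized smoothing (Cohen et al., 2019), which allows arbitrary networks and has been combined with diffusion models (Franco et al., 2023; H. Chen et al., 2024). With noise level $\sigma$ and $N$ evaluations, its usual certificate has radius $O(\sigma\sqrt{\log N})$, however well the two distributions are separated. Zargarbashi et al. (2026) reduce its cost by accepting a guarantee that is marginal over test inputs.

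Our guarantee is also marginal, but it has a different origin. The loss of a generative model is a code length. An attack which gives many OOD points a small loss therefore exhibits a short code for the perturbed out-distribution. We prove that perturbations cannot make a distribution much more compressible than a first-order expansion predicts. This bounds the effect of every attack on every network. Moreover, the expansion involves only **unperturbed** samples, where average-case accuracy is enough.

The main step is a second-order bound. Entropy and mutual information under Gaussian noise are known to be Lipschitz in Wasserstein distance, with a constant of order $\sqrt d$ (Polyanskiy & Wu, 2016). Such a bound turns a separation of $K\le d$ nats into a radius of order $\sigma K/\sqrt d$. We show that, after averaging over noise levels, the curvature along bounded displacements is bounded below with only a factor $\log d$. This needs no smoothness or log-concavity, and it gives a radius of order $\sigma\sqrt{K/\log d}$. It also shows that the noise-averaged Bayes denoiser of every compactly supported distribution is adversarially stable at most points.

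The proof uses stochastic localization (Eldan, 2013), whose time-integrated covariance was studied for log-concave measures by Klartag & Lehec (2025). We control this matrix for all compactly supported measures with Lieb's concavity theorem, borrowing from Tropp (2011) the idea of using it to build a supermartingale. To our knowledge, the second-order bound and the resulting guarantees are new.

## 2 A classifier calibrated by a diffusion model

We write $P$ for the in-distribution and $\nu$ for the out-distribution. All data distributions have compact support in $\mathbb R^d$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and logarithms are natural.

### 2.1 Diffusion losses for in- and out-distribution

Fix $\sigma>0$ and put $T=\sigma^{-2}$. For a standard Brownian motion $B$, let $Y_t^x=tx+B_t$. Thus $Y_t^x/t$ is $x$ with Gaussian noise of variance $1/t$, and $\sigma$ is the smallest noise level used.

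A *denoiser* is any bounded Borel map $D:[0,T]\times\mathbb R^d\to\mathbb R^d$. Its loss and its averaged output at $x$ are

$$
\ell_D(x)=\int_0^T\frac{2(T-t)}{T^2}\,\mathbb E|x-D_t(Y_t^x)|^2\,dt,\qquad
\bar D(x)=\int_0^T\frac{2t}{T^2}\,\mathbb E D_t(Y_t^x)\,dt. \tag{1}
$$

Both weights integrate to one. For $X\sim\mu$ independent of $B$, the Bayes denoiser is

$$
m_t^\mu(y)=\mathbb E[X\mid Y_t^X=y]=\nabla\Psi_t^\mu(y),\qquad
\Psi_t^\mu(y)=\log\int e^{\langle y,x\rangle-t|x|^2/2}\,d\mu(x).
$$

We abbreviate $\ell_{m^\mu}$ to $\ell_\mu$. The excess risk of $D$ on $\mu$ is

$$
\Delta_\mu(D)=\frac1T\int_0^T\mathbb E|D_t(Y_t^X)-m_t^\mu(Y_t^X)|^2\,dt.
$$

Denoising score matching minimizes this quantity. A bound on it is the usual $L^2$ assumption in the theory of diffusion models (S. Chen et al., 2023).

The relation between denoising error and likelihood (Guo et al., 2005; Kong et al., 2023; Kingma & Gao, 2023) takes the following form, derived in Appendix A:

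$$
\ell_\mu(x)=|x|^2-2\Phi_\mu(x),\qquad
\Phi_\mu(x)=\frac2{T^2}\int_0^T\mathbb E\Psi^\mu_t(Y_t^x)\,dt. \tag{2}
$$

The function $\Phi_\mu$ is convex for every $\mu$, and $\nabla\Phi_\mu=\bar m^\mu$. Let $p_t^\mu$ be the density of $Y_t^X$. Since $p_t^P/p_t^\nu=\exp(\Psi_t^P-\Psi_t^\nu)$,

$$
k(x):=\frac1T\int_0^T\mathbb E\log\frac{p_t^P(Y_t^x)}{p_t^\nu(Y_t^x)}\,dt=\frac{\ell_\nu(x)-\ell_P(x)}{4\sigma^2}. \tag{3}
$$

We call $k$ the noise-averaged log-likelihood ratio. Its mean under $P$ is the average Kullback–Leibler divergence between the noisy distributions.

### 2.2 The classifier and its estimation

We estimate the two losses in (3) differently. For $P$ we use an arbitrary denoiser $D$. For $\nu$ we use a convex function $\Phi:\mathbb R^d\to\mathbb R$, for example an input-convex network (Amos et al., 2017). By (2), convexity never excludes the true model. With a threshold $\tau$, set

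$$
U(x)=|x|^2-2\Phi(x),\qquad S(x)=U(x)-\ell_D(x),\qquad \xi(x)=\exp\frac{S(x)-\tau}{4\sigma^2}.
$$

Given any classifier $\hat p(y|x,i)$ with $M$ classes, we calibrate it as in CCU:

$$
\hat p(y|x)=\frac{\xi(x)\,\hat p(y|x,i)+1/M}{\xi(x)+1}\ \le\ \frac1M+\xi(x). \tag{4}
$$

The predicted class is unchanged.

The guarantee also uses a denoiser $H$ trained on $\nu$, which is not needed for prediction. We measure the mismatch between $\Phi$ and $H$ at $z$ by

$$
b(z)=U(z)-\ell_H(z)+|\nabla\Phi(z)-\bar H(z)|^2, \tag{5}
$$

where $\nabla\Phi$ is a measurable choice of subgradient. One can train $\Phi$ to make $b$ small on out-distribution samples and $U$ large on in-distribution samples. No step of the training involves an attack.

If $H=m^\mu$ and $\Phi=\Phi_\mu$ for some $\mu$, then $b\equiv0$. A finitely supported $\mu$ gives a Gaussian mixture at each noise level, as in CCU.

## 3 Provable guarantees without verifying the diffusion model

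For $R>0$, $\delta\in(0,1)$ and $\Delta\ge0$, define

$$
\omega(R)=\min\{(2\log d+4)R^2,\ 6\sigma\sqrt d\,R\},\qquad
\eta=\frac\Delta\delta+2\sigma^2\log\frac e\delta. \tag{6}
$$

**Theorem 3.1.** *Let $\nu$ be compactly supported, and let $H$ be a denoiser with $\Delta_\nu(H)\le\Delta$. Fix any denoiser $D$, any $R>0$ and any $\delta\in(0,1)$. With probability at least $1-\delta$ over $z\sim\nu$, every $x$ with $|x-z|\le R$ satisfies*

$$
\ell_D(x)\ \ge\ \ell_H(z)+2\langle z-\bar H(z),\,x-z\rangle-\omega(R)-R^2-4\eta. \tag{7}
$$

The right side does not involve $D$. The network may be discontinuous, or may have been designed by an attacker who knows $\nu$ and $H$. It only has to be fixed before $z$ is drawn. For $x=z$ and $H=m^\nu$, the theorem is a version of the competitive optimality of the Shannon code (Barron, 1985). The new content is that it extends to a ball.

The proof is in Appendices A–D. We condition $\nu$ on the points where (7) fails and move each such point along a straight line to a violating input. At the end of this path, $D$ cannot beat the Bayes loss. The curvature of the Bayes loss along the path is governed by the posterior covariance, which can be large at a single noise level. However, the attack has to use the same direction at all noise levels. Therefore only the norm of the *integrated* covariance matters, and its expectation is $O(\log d)$.

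Convexity of $\Phi$ gives a matching upper bound on $U$, as in the one-sided certificates of Pfrommer et al. (2023). The linear terms cancel up to the mismatch $b$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, with probability at least $1-\delta$ over $z\sim\nu$, the classifier (4) satisfies*

$$
\sup_{|x-z|\le R}\max_y\hat p(y|x)\le\frac1M+\exp\left(\frac{b(z)+\omega(R)+3R^2+4\eta-\tau}{4\sigma^2}\right).
$$

In particular, the confidence on the ball is at most $(1+\epsilon)/M$ whenever

$$
(2\log d+7)R^2\le\tau-b(z)-4\eta-4\sigma^2\log(M/\epsilon).
$$

Here $\nu$ need not be the distribution on which $\Phi$ was trained. The same classifier can be assessed on any out-distribution for which an accurate $H$ is available.

The theorem also gives a regularity property of exact diffusion models.

**Corollary 3.2.** *Let $\nu$ be compactly supported, $\delta\in(0,1)$ and $R\ge\sigma\sqrt{\log(e/\delta)}$. With probability at least $1-\delta$ over $z\sim\nu$,*

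$$
\sup_{|x-z|\le R}|\bar m^\nu(x)-\bar m^\nu(z)|\le(4\log d+16)R.
$$

Finally, the guarantee of CCU far from the data carries over, with no exceptional set and no accuracy assumption. Strong convexity takes the place of CCU's condition on the variances. It can be enforced by adding a small quadratic to $\Phi$.

**Proposition 3.1.** *Suppose $\Phi(x)-\frac\alpha2|x|^2$ is convex for some $\alpha>0$. For $\epsilon>0$, put $c=\sup|D|+|\nabla\Phi(0)|$ and $L=\max\{0,\,4\sigma^2\log(M/\epsilon)-\tau-2\Phi(0)\}$. Then $\max_y\hat p(y|x)\le(1+\epsilon)/M$ whenever $|x|\ge2c/\alpha+\sqrt{L/\alpha}$.*

These three statements are proved in Appendix E.

## 4 The size of the guaranteed radius

A low-confidence guarantee is useful only if the classifier stays confident on the in-distribution. In practice one would choose $\tau$ on held-out data. The next corollary, also proved in Appendix E, shows which radius accurate models attain.

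**Corollary 4.1.** *Let $P,\nu$ be compactly supported, with $\Delta_P(D)\le\Delta$ and $\Delta_\nu(H)\le\Delta$. Let $\delta\in(0,1)$, $K>0$ and $\rho\ge0$ satisfy $\rho+4\eta\le\sigma^2K/2$. Assume*

$$
P\big(k(x)\ge K\ \text{ and }\ U(x)\ge\ell_\nu(x)-\rho\big)\ge1-\delta,\qquad \nu\big(b(z)\le\rho\big)\ge1-\delta.
$$

*Set $\tau=3\sigma^2K$ and*

$$
R=\sigma\max\left\{\sqrt{\frac K{\log d+4}},\ \ \frac14\min\Big(\sqrt K,\frac K{\sqrt d}\Big)\right\}.
$$

1. *With probability at least $1-2\delta$ over $x\sim P$, we have $|\hat p(y|x)-\hat p(y|x,i)|\le e^{-K/8}$ for all $y$.*
2. *With probability at least $1-2\delta$ over $z\sim\nu$, we have $\hat p(y|x)\le1/M+e^{-K/8}$ for all $y$ and all $x$ with $|x-z|\le R$.*

**Required accuracy.** The condition $\rho+4\eta\le\sigma^2K/2$ holds if $\rho\le\sigma^2K/6$, $\Delta\le\delta\sigma^2K/24$ and $K\ge48\log(e/\delta)$. The models may therefore waste a number of nats proportional to $K$.

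**Comparison with smoothing.** The radius grows with the separation of the two distributions. If $K$ is a positive power of $d$, it asymptotically exceeds the radius $O(\sigma\sqrt{\log d})$ that smoothing certifies at the same noise level with polynomially many evaluations. If $K$ is proportional to $d$, the ball contains an $l_\infty$-ball of radius proportional to $\sigma$, independently of $d$.

**Optimality.** Let $\nu$ and $P$ be point masses at $0$ and $a$. Then $k(a)=|a|^2/(4\sigma^2)=:K$. No detector can accept $a$ and reject the closed ball of radius $2\sigma\sqrt K$ around $0$. As a function of $\sigma$ and $K$, our radius is thus optimal up to the factor $2\sqrt{\log d+4}$. Appendix F shows that Theorem 3.1 must depend on the dimension: the factor $2\log d+4$ cannot be replaced by $o(\sqrt{\log d})$.

**Limitations.** The certificates of CCU and of interval methods hold at any chosen point. Ours hold outside a set of $\nu$-measure $\delta$, which depends on $D$ and is not identified. The bound $\Delta$ is an assumption, since held-out data measure the risk of $H$ and not its distance to the Bayes risk. It can be taken to be zero when the Bayes denoiser is explicit, as for uniform noise on $[0,1]^d$. We do not bound the size of the convex network needed for a given $\nu$. The statements concern the exact integrals (1), so a Monte Carlo implementation with fresh noise must add its sampling error. We report no experiments.

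## 5 Conclusion

The in-distribution mixture of CCU can be replaced by an arbitrary bounded diffusion denoiser. With a convex out-distribution model and a reference denoiser that is accurate on average, low confidence is guaranteed on balls around most points of any compactly supported out-distribution. With strong convexity, it is also guaranteed everywhere far from the data. It remains open where between $\sqrt{\log d}$ and $\log d$ the best factor in Theorem 3.1 lies, and how large the radii are for trained image models.

## References

- B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
- A. R. Barron. *Logically smooth density estimation.* PhD thesis, Stanford, 1985.
- L. Béthune et al. Robust one-class classification with signed distance function using 1-Lipschitz neural networks. ICML, 2023.
- J. Bitterwolf, A. Meinke, M. Hein. Certifiably adversarially robust detection of out-of-distribution data. NeurIPS, 2020.
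- H. Chen et al. Diffusion models are certifiably robust classifiers. NeurIPS, 2024.
- S. Chen et al. Sampling is as easy as learning the score. ICLR, 2023.
- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- F. Condessa, J. Z. Kolter. Provably robust deep generative models. arXiv:2004.10608, 2020.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23, 2013.
- N. Franco et al. Diffusion denoised smoothing for certified and adversarial robust out-of-distribution detection. arXiv:2303.14961, 2023.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.
- M. Hein, M. Andriushchenko, J. Bitterwolf. Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem. CVPR, 2019.
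- D. P. Kingma, R. Gao. Understanding diffusion objectives as the ELBO with simple data augmentation. NeurIPS, 2023.
- B. Klartag, J. Lehec. Thin-shell bounds via parallel coupling. arXiv preprint, 2025.
- X. Kong, R. Brekelmans, G. Ver Steeg. Information-theoretic diffusion. ICLR, 2023.
- E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* 11, 1973.
- R. S. Liptser, A. N. Shiryaev. *Statistics of Random Processes I.* Springer, 2001.
- A. Meinke, M. Hein. Towards neural networks that provably know when they don't know. ICLR, 2020.
- A. Meinke, J. Bitterwolf, M. Hein. Provably adversarially robust detection of out-of-distribution data (almost) for free. NeurIPS, 2022.
- M. Payaró, D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory* 55, 2009.
- S. Pfrommer, B. Anderson, J. Piet, S. Sojoudi. Asymmetric certified robustness via feature-convex neural networks. NeurIPS, 2023.
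- Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62, 2016.
- J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.
- S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026.

## A Appendix - Basic identities

We use two published results.

**Filtering equation** (Liptser & Shiryaev, 2001, Chapter 8). Let $X\in\mathbb R^d$ and $F\in\mathbb R$ be bounded random variables, jointly independent of $B$, and let $Y_t=tX+B_t$. Conditioning $(X,F)$ on $(Y_u)_{u\le t}$ is the same as conditioning on $Y_t$. The process $W_t=Y_t-\int_0^t\mathbb E[X|Y_u]\,du$ is a Brownian motion in the filtration of $Y$, and

$$
d\,\mathbb E[F|Y_t]=\operatorname{Cov}(F,X|Y_t)\,dW_t. \tag{8}
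$$

**Lieb's theorem** (Lieb, 1973, Theorem 6). For each symmetric matrix $A$, the map $G\mapsto\operatorname{tr}\exp(A+\log G)$ is concave on positive definite matrices.

Comparing the conditional mean with the estimator $Y_t/t$ gives

$$
\mathbb E\operatorname{tr}\operatorname{Cov}(X|Y_t)=\mathbb E\big|X-\mathbb E[X|Y_t]\big|^2\le d/t. \tag{9}
$$

**Proof of (2).** The function $e^{\Psi^\mu}$ solves the backward heat equation, so $\partial_t\Psi^\mu+\frac12\operatorname{tr}\nabla^2\Psi^\mu=-\frac12|m^\mu|^2$. Itô's formula gives

$$
d\Psi_t^\mu(Y_t^x)=\langle m^\mu_t,\,x\,dt+dB_t\rangle-\tfrac12|m_t^\mu|^2dt.
$$

Since $m^\mu$ is bounded and $\Psi^\mu_0(0)=0$, taking expectations yields

$$
\int_0^s\mathbb E|x-m_t^\mu(Y_t^x)|^2dt=s|x|^2-2\,\mathbb E\Psi_s^\mu(Y_s^x). \tag{10}
$$

Integrate over $s\in[0,T]$ and multiply by $2/T^2$ to obtain (2). Each $\Psi_s^\mu$ is a log-Laplace transform and hence convex, so $\Phi_\mu$ is convex. Differentiation under the integral gives $\nabla\Phi_\mu=\bar m^\mu$. ∎

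Write $\mathcal L(\mu)=\mathbb E_\mu\ell_\mu$ for the Bayes loss. Both weights in (1) are at most $2/T$. By orthogonality of conditional expectation and Jensen's inequality, every denoiser $D$ therefore satisfies

$$
0\le\mathbb E_\mu\ell_D-\mathcal L(\mu)\le2\Delta_\mu(D),\qquad
\mathbb E_\mu|\bar D-\bar m^\mu|^2\le2\Delta_\mu(D). \tag{11}
$$

**Lemma A.1.** *Let $\mu=\nu(\cdot\,|E)$, where $\beta=\nu(E)>0$. For every denoiser $H$,*

$$
\Delta_\mu(H)\le\Delta_\nu(H)/\beta+2\sigma^2\log(e/\beta).
$$

*Proof.* The case $\beta=1$ is trivial. Otherwise put $\mu'=\nu(\cdot\,|E^c)$. Define

$$
J_\mu(H)=\frac1T\int_0^T\mathbb E_{X\sim\mu}|X-H_t(Y_t^X)|^2dt,
$$

so that $\Delta_\mu(H)=J_\mu(H)-J_\mu(m^\mu)$.

Since $\mu\le\nu/\beta$, we have $\Psi_T^\mu\le\Psi_T^\nu+\log(1/\beta)$. By (10) with $s=T$,

$$
J_\mu(m^\nu)-J_\mu(m^\mu)\le2\sigma^2\log(1/\beta).
$$

The same holds for $\mu'$ with $1-\beta$ in place of $\beta$. Using $\Delta_{\mu'}(H)\ge0$,

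$$
\begin{aligned}
\Delta_\nu(H)&=\beta\,[J_\mu(H)-J_\mu(m^\nu)]+(1-\beta)\,[J_{\mu'}(H)-J_{\mu'}(m^\nu)]\\
&\ge\beta\Delta_\mu(H)-2\sigma^2\beta\log\frac1\beta-2\sigma^2(1-\beta)\log\frac1{1-\beta}.
\end{aligned}
$$

The inequality $(1-\beta)\log\frac1{1-\beta}\le\beta$ finishes the proof. ∎

## B Appendix - The integrated posterior covariance

**Lemma B.1.** *Let $X$ be any bounded random vector in $\mathbb R^d$, independent of $B$, and let $C_t=\operatorname{Cov}(X|tX+B_t)$. For $0<u<T$,*

$$
\mathbb E\operatorname{tr}\exp\Big(\int_u^TC_t\,dt\Big)\le\frac{e\,d\,T}{u}. \tag{12}
$$

*Consequently,*

$$
\mathbb E\Big\|\int_0^Tt^2C_t\,dt\Big\|\le T^2\Big(\log d+\frac32\Big). \tag{13}
$$

*Proof.* Let $m_t=\mathbb E[X|Y_t]$. By (8), $dm_t=C_t\,dW_t$. Applying (8) and Itô's formula to $C_t=\mathbb E[XX^\top|Y_t]-m_tm_t^\top$ gives

$$
dC_t=-C_t^2\,dt+\sum_{j=1}^d\Theta_t^j\,dW_t^j,
$$

with bounded symmetric matrices $\Theta_t^j$. Put $h=T-u$, and for $t\in[u,T]$ define

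$$
G_t=I+hC_t,\qquad A_t=\int_u^thC_s^2G_s^{-1}ds,\qquad F(A,G)=\operatorname{tr}\exp(A+\log G).
$$

The pair $(A_t,G_t)$ stays in a compact set on which $F$ is smooth. We apply Itô's formula to $F(A_t,G_t)$.

The drift $-hC_t^2$ of $G_t$ commutes with $G_t$. The derivative of the matrix logarithm at $G_t$ in this direction is therefore $-hC_t^2G_t^{-1}$. Since the derivative of $\operatorname{tr}e^N$ in direction $N'$ is $\operatorname{tr}(e^NN')$, the first-order drift of $F$ equals

$$
\operatorname{tr}\Big[e^{A_t+\log G_t}\big(hC_t^2G_t^{-1}-hC_t^2G_t^{-1}\big)\Big]=0.
$$

As $A_t$ has finite variation, the second-order term is $\frac12\sum_j\partial_G^2F[h\Theta_t^j,h\Theta_t^j]$. It is nonpositive by Lieb's theorem. Thus $F(A_t,G_t)$ is a supermartingale.

The map $\operatorname{tr}\exp$ is monotone in the semidefinite order, and $\log G_T\succeq0$. With (9),

$$
\mathbb E\operatorname{tr}e^{A_T}\le\mathbb EF(A_T,G_T)\le\mathbb E\operatorname{tr}G_u\le d+\frac{hd}u=\frac{dT}u.
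$$

Moreover, $C_t-hC_t^2G_t^{-1}=C_tG_t^{-1}\preceq I/h$. Hence $\int_u^TC_t\,dt\preceq A_T+I$, which proves (12).

The matrix $\int_u^TC_t\,dt$ is positive semidefinite, so (12) and Jensen's inequality bound its expected norm by $1+\log d+\log(T/u)$. Finally,

$$
\int_0^Tt^2C_t\,dt=\int_0^T2u\int_u^TC_t\,dt\,du,\qquad\int_0^T2u\log\frac Tu\,du=\frac{T^2}2.
$$

The triangle inequality gives (13). ∎

## C Appendix - A second-order bound for the Bayes loss

**Lemma C.1.** *Let $Z\sim\mu$ be bounded. Let $V$ be jointly distributed with $Z$, with $|V|\le R$, and let $Q$ be the law of $Z+V$. Then*

$$
\mathcal L(Q)\ge\mathcal L(\mu)+2\,\mathbb E\langle Z-\bar m^\mu(Z),V\rangle-\omega(R).
$$

*Proof.* Take $B$ independent of $(Z,V)$. For $r\in[0,1]$, let $X=Z+rV$ have law $\mu_r$, and put $\varphi(r)=\mathcal L(\mu_r)$. With $Y_s=sX+B_s$, write

$$
m_s=\mathbb E[X|Y_s],\quad n_s=\mathbb E[V|Y_s],\quad C_s=\operatorname{Cov}(X|Y_s),\quad(\Gamma_s)_{ij}=\operatorname{Cov}(V_i,X_j|Y_s).
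$$

As functions of $Y_s$, the vectors $m_s$ and $n_s$ have Jacobians $C_s$ and $\Gamma_s$. By (2),

$$
\varphi(r)=\frac4{T^2}\int_0^T\Big(\frac s2\,\mathbb E|X|^2-f_s(r)\Big)ds,\qquad f_s(r)=\mathbb E\Psi_s^{\mu_r}(Y_s). \tag{14}
$$

*Step 1: derivatives at one noise level.* The integrand in (14) is a mutual information, whose derivatives are known (Payaró & Palomar, 2009). We derive the form we need. Fix $s>0$ and drop it from the subscripts.

Let $(X',V')$ be an independent copy of $(X,V)$, with expectation $\mathbb E'$. Put

$$
g=\langle Y,X'\rangle-\tfrac s2|X'|^2,\qquad[F]=\frac{\mathbb E'(Fe^g)}{\mathbb E'e^g}.
$$

Then $f=\mathbb E\log\mathbb E'e^g$. Bayes' rule says that $[F(X',V',Y)]=\mathbb E[F(X,V,Y)|Y]$. Also,

$$
\partial_rg=s\langle V,X'\rangle+\langle Y-sX',V'\rangle.
$$

All derivatives below are bounded by a polynomial in $|B_s|$, uniformly in $r$ and $s\le T$. This justifies differentiating under the expectations and under the integral in (14). First,

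$$
f'=\mathbb E[\partial_rg]=s\,\mathbb E\langle V,m\rangle+\mathbb E\langle B_s,V\rangle=s\,\mathbb E\langle V,m\rangle. \tag{15}
$$

Differentiating $m=[X']$ gives

$$
\partial_rm=n+sCV+\big[(X'-m)\langle Y-sX',V'\rangle\big].
$$

The first and third terms are functions of $Y$. In their expected inner products with $V$, we may therefore replace $V$ by $n$. Bayes' rule then yields

$$
\mathbb E\langle V,\partial_rm\rangle=\mathbb E|n|^2+s\,\mathbb E\,V^\top CV+\mathbb E\big(\langle n,X-m\rangle\langle B_s,V\rangle\big).
$$

By Gaussian integration by parts in $B_s$, conditionally on $(X,V)$, the last term is

$$
s\,\mathbb E\big(\langle\Gamma V,X-m\rangle-\langle n,CV\rangle\big)=s\,\mathbb E\big(\operatorname{tr}\Gamma^2-n^\top Cn\big)\le s\,\mathbb E\|\Gamma\|_F^2.
$$

The equality follows by conditioning on $Y$, and $\|\cdot\|_F$ is the Frobenius norm. Thus

$$
f_s''\le s\,\mathbb E|n_s|^2+s^2\,\mathbb E\|\Gamma_s\|_F^2+s^2\,\mathbb E\,V^\top C_sV. \tag{16}
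$$

*Step 2: averaging over noise levels.* Let $a(s)=\mathbb E|V|^2-\mathbb E|n_s|^2$, so that $0\le a(s)\le R^2$. By (8), $dn_s=\Gamma_s\,dW_s$, and hence $a'(s)=-\mathbb E\|\Gamma_s\|_F^2$. Integration by parts gives

$$
\int_0^Ts^2\,\mathbb E\|\Gamma_s\|_F^2\,ds=-T^2a(T)+2\int_0^Ts\,a(s)\,ds\le2\int_0^Ts\,a(s)\,ds.
$$

We insert this and (16) into (14). Since $V$ does not depend on $s$,

$$
\varphi''(r)\ge-\frac4{T^2}\left(\int_0^Ts\,a(s)\,ds+\mathbb E\,V^\top\Big(\int_0^Ts^2C_s\,ds\Big)V\right).
$$

The first term in the bracket is at most $R^2T^2/2$. By (13), applied to $X=Z+rV$, the second is at most $R^2T^2(\log d+3/2)$. Therefore $\varphi''\ge-4R^2(\log d+2)$ on $[0,1]$, and

$$
\varphi(1)\ge\varphi(0)+\varphi'(0)-(2\log d+4)R^2.
$$

*Step 3: the first derivative.* By (14) and (15),

$$
\varphi'(r)=2\int_0^T\frac{2s}{T^2}\,\mathbb E\langle V,X-m_s\rangle\,ds.
$$

At $r=0$ this equals $2\,\mathbb E\langle V,Z-\bar m^\mu(Z)\rangle$. For every $r$, Cauchy–Schwarz and (9) give $|\varphi'(r)|\le2R\sqrt{2d/T}\le3\sigma\sqrt d\,R$. Hence also $\varphi(1)\ge\varphi(0)+\varphi'(0)-6\sigma\sqrt d\,R$. The two bounds together prove the lemma. ∎

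## D Appendix - Proof of Theorem 3.1

Define

$$
G(z,v)=\ell_D(z+v)-\ell_H(z)-2\langle z-\bar H(z),v\rangle.
$$

Gaussian convolutions of bounded Borel functions are continuous, so $G$ is continuous by dominated convergence. Let $E$ be the set of $z$ for which some $v$ with $|v|\le R$ satisfies

$$
G(z,v)<-\omega(R)-R^2-4\eta. \tag{17}
$$

The set $E$ is open. Fix a dense sequence in the ball of radius $R$. For $z\in E$, let $V(z)$ be its first member that satisfies (17). This defines a Borel map.

Suppose that $\nu(E)>\delta$. Let $\mu=\nu(\cdot\,|E)$, $Z\sim\mu$ and $V=V(Z)$, and let $Q$ be the law of $Z+V$. Lemma A.1 gives $\Delta_\mu(H)\le\eta$. By (11) and Lemma C.1,

$$
\mathbb E\,\ell_D(Z+V)\ge\mathcal L(Q)\ge\mathcal L(\mu)+2\,\mathbb E\langle Z-\bar m^\mu(Z),V\rangle-\omega(R).
$$

Again by (11),

$$
\mathbb E\,\ell_H(Z)\le\mathcal L(\mu)+2\eta,\qquad
2\,\big|\mathbb E\langle\bar H(Z)-\bar m^\mu(Z),V\rangle\big|\le2\eta+R^2.
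$$

Combining these gives $\mathbb EG(Z,V)\ge-\omega(R)-R^2-4\eta$. But (17) holds for $(Z,V)$ almost surely, a contradiction. Thus $\nu(E)\le\delta$. ∎

## E Appendix - Proofs of the corollaries and of Proposition 3.1

**Corollary 3.1.** Let $z$ be a point at which (7) holds, and let $|v|\le R$. By convexity,

$$
U(z+v)\le U(z)+2\langle z-\nabla\Phi(z),v\rangle+R^2.
$$

Subtracting (7) gives

$$
\begin{aligned}
S(z+v)&\le U(z)-\ell_H(z)+2\langle\bar H(z)-\nabla\Phi(z),v\rangle+\omega(R)+2R^2+4\eta\\
&\le b(z)+\omega(R)+3R^2+4\eta.
\end{aligned}
$$

Now apply (4). ∎

**Corollary 3.2.** Use Theorem 3.1 with $D=H=m^\nu$, $\Delta=0$ and radius $2R$. The function

$$
\psi(v)=\Phi_\nu(z+v)-\Phi_\nu(z)-\langle\bar m^\nu(z),v\rangle
$$

is convex and nonnegative. By (2) and (7), for $|v|\le2R$,

$$
2\psi(v)\le|v|^2+(2\log d+5)\,4R^2+8\sigma^2\log(e/\delta)\le(8\log d+32)R^2.
$$

For $|v|\le R$ and a unit vector $w$, convexity gives

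$$
R\langle\nabla\psi(v),w\rangle\le\psi(v+Rw)-\psi(v)\le(4\log d+16)R^2.
$$

Since $\nabla\psi(v)=\bar m^\nu(z+v)-\bar m^\nu(z)$, the claim follows. ∎

**Proposition 3.1.** We have

$$
\ell_D(x)\ge|x|^2-2|x|\sup|D|,\qquad\Phi(x)\ge\Phi(0)-|\nabla\Phi(0)|\,|x|+\tfrac\alpha2|x|^2.
$$

Hence $S(x)\le-2\Phi(0)-|x|(\alpha|x|-2c)$. Under the stated condition, $|x|(\alpha|x|-2c)\ge L$. Therefore $\xi(x)\le\epsilon/M$, and (4) applies. ∎

**Corollary 4.1.** For part 1, let $E=\{\ell_D>\ell_P+2\eta\}$. Suppose $P(E)>\delta$, and put $\mu=P(\cdot\,|E)$. Lemma A.1 and (11) would give

$$
\mathbb E_\mu\ell_D\le\mathcal L(\mu)+2\eta\le\mathbb E_\mu\ell_P+2\eta,
$$

contradicting the definition of $E$. So $P(E)\le\delta$. By (3), with probability at least $1-2\delta$,

$$
S(x)\ge4\sigma^2K-\rho-2\eta\ge\tau+\sigma^2K/2.
$$

At such points $\xi(x)\ge e^{K/8}$, and (4) gives $|\hat p(y|x)-\hat p(y|x,i)|\le1/(1+\xi(x))\le e^{-K/8}$.

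For part 2, we check that $\omega(R)+3R^2\le2\sigma^2K$. If $R$ equals the first term of the maximum, this follows from $2\log d+7\le2(\log d+4)$. If it equals the second, then $6\sigma\sqrt d\,R+3R^2\le(\frac32+\frac3{16})\sigma^2K$. Whenever $b(z)\le\rho$, the exponent in Corollary 3.1 is therefore at most $-K/8$. A union bound completes the proof. ∎

## F Appendix - The dimension cannot be removed from Theorem 3.1

Let $d\ge4$, $\sigma=1$, $p=d^{-1/2}$ and $a=\sqrt{\log d}$. Under $\nu$, let the coordinates be independent. Each equals $0$ with probability $p$, and $a$ or $-a$ with probability $(1-p)/2$ each. Take $D=H=m^\nu$, so that $\Delta=0$. Then $\Psi_s^\nu(y)=\sum_j\psi_s(y_j)$, where

$$
e^{\psi_s(y)}=p+(1-p)\,c_s\cosh(ay),\qquad c_s=e^{-sa^2/2}.
$$

For $s\le1$ we have $p\le c_s$ and $p\le\frac12$, so

$$
\tfrac14c_se^{a|y|}\le e^{\psi_s(y)}\le2c_se^{a|y|}.
$$

For a one-dimensional Brownian motion, it follows that

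$$
\mathbb E\psi_s(2s+B_s)-\mathbb E\psi_s(B_s)\ge a(2s-\sqrt s)-\log8.
$$

With probability at least $1-e^{-\sqrt d}$, a sample $z\sim\nu$ has a coordinate $z_j=0$. By symmetry, the $j$-th coordinate of $z-\bar m^\nu(z)$ is then zero. The linear term in (7) therefore vanishes at $x=z+2e_j$, where $e_j$ is the $j$-th unit vector. However, (2) gives

$$
\ell_\nu(z+2e_j)-\ell_\nu(z)\le4+4\log8-\tfrac43a\le13-\sqrt{\log d}.
$$

With $R=2$ and $\delta=\frac12$, the terms $R^2$ and $\eta$ do not depend on $d$. Hence any factor that replaces $2\log d+4$ in (6) must be at least of order $\sqrt{\log d}$. ∎
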